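# Competitive Algorithms for Active Classifier Selection: Near-Optimal Labeling for Every Family of Candidates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A product that acts on a classifier's positive predictions usually needs a guarantee on precision, and then as much recall as that guarantee permits. Bennett, Chickering, Meek and Zhu showed how to select such a classifier from $m$ candidates at $m$ times the labeling cost of evaluating one. Overlap among the candidates can make the task far easier. We give a polynomial-time algorithm whose worst-case expected label count is, for every family of candidates, within a factor $O(\log m)$ of that of the best algorithm designed for that family. The factor becomes a universal constant at high confidence. The comparison allows a small tightening of the tolerances and one additional precision measurement. For noiseless labels it also requires the predicted positive sets not to be very small. We show that no polynomial-time algorithm improves the order of the logarithmic factor unless NP = RP.

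**Keywords:** precision constraints; active model selection; label complexity; competitive analysis

## 1. INTRODUCTION

An engineer who must deploy a spam filter or a query trigger often has many candidate models and few labels. The candidates may be thresholds of one score, retrainings of one model, or unrelated systems. The number of labels needed to choose among them should depend on which of these situations holds.

Bennett et al. [3] formalized the choice as maximizing *reach*, the number of true positives, subject to a precision threshold $PT$. They allow precision slack $\gamma$, relative reach slack $\epsilon$ and failure probability $\delta$. Their sample complexity bound is $m\max(n_\gamma,n_\epsilon)$, where $\max(n_\gamma,n_\epsilon)$ labels suffice to evaluate one classifier. Their bound for shared labels is no smaller, although sharing did much better in their experiments. Later algorithms [5, 15] exploit overlap and large performance gaps, but do not guarantee a cost close to the best possible for the given family.

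In this paper we provide such a guarantee. Fix a resolution $s$. Let $\mathrm{OPT}$ be the least worst-case expected label count of any algorithm for the given family and the same $\delta$, after the tolerances are tightened by factors $1+O(s)$. Our main result, Theorem 4, is a polynomial-time algorithm with expected label count

$$
O\!\left(\Big(1+\ln m\cdot\min\Big\{1,\frac{\ln(1/s)}{\ln(1/\delta)}\Big\}\Big)\Big(\mathrm{OPT}+\frac{\ln(1/\delta)}{(PT-\gamma)s^2}\Big)\right).
$$

No gap or monotonicity condition is imposed on the labels, and the overhead does not depend on the size of the corpus. The proof identifies one design quantity that bounds the label complexity from both sides. We also prove that the worst-case factor $\log m$ is computationally necessary.

## 2. PROBLEM SETTING

There are $m\ge2$ classifiers with known, nonempty predicted positive sets $PP_i$. Let $n_i=|PP_i|$ and $X=\bigcup_iPP_i$. A *labeling* is an unknown vector $\eta\in[0,1]^X$, and each query of an item $x$ returns an independent Bernoulli$(\eta_x)$ label. The *fixed-label model* of [3] allows only $\eta\in\{0,1\}^X$. The *noisy model* allows all $\eta$. Reach and precision are

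$$R_i(\eta)=\sum_{x\in PP_i}\eta_x,\qquad p_i(\eta)=R_i(\eta)/n_i .$$

The trivial classifier $\alpha$ has precision 1 and reach 0.

Write $\theta=PT$, $a=PT-\gamma$ and $\rho=1-\epsilon$. A *task* is a triple $\Pi=(\theta,a,\rho)$ with $0<a<\theta\le1$ and $0<\rho<1$. A classifier is *good* if its precision is at least $\theta$, and *acceptable* if it is at least $a$. Let $R^*(\eta)$ be the largest reach of a good classifier, including $\alpha$. An answer $c\in[m]\cup\{\alpha\}$ is *correct* if

$$p_c\ge a\quad\text{and}\quad R_c\ge\rho R^* .$$

Fix $0<\delta\le1/10$ and put $\ell=\ln(1/\delta)$. An algorithm is *$\delta$-correct* if it answers correctly with probability at least $1-\delta$ on every labeling. Its *cost* is the supremum over labelings of its expected number of queries. In either model, $\mathrm{OPT}(\Pi)$ is the infimum of the costs of $\delta$-correct algorithms. These algorithms may be tailored to the family and may use unlimited computation.

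For a resolution $0<s\le1/4$, put

$$b=1+s,\qquad \Pi_k=(\theta b^{-k},\,ab^{k},\,\rho b^{2k}),\qquad N_s=\frac{\ell}{as^2}.$$

An answer that is correct for $\Pi_{k+1}$ is correct for $\Pi_k$. Up to a constant, $N_s$ labels measure the precision of one acceptable classifier to within a factor $b$. When running our algorithm we choose $s$ so that $\Pi_6$ is still a task, that is,

$$b^{12}<\min\{\theta/a,\ 1/\rho\}.\tag{1}$$

Our upper bounds hold for all labelings. Our lower bound in the fixed-label model requires

$$n_i\ge\frac{9\ln(2m/\delta)}{as^2}\quad\text{for all } i.\tag{2}$$

The noisy model needs no such condition. All constants hidden in $O(\cdot)$ are universal.

## 3. PROBLEM APPROACH

To *estimate* $p_c$, we query items drawn uniformly with replacement from $PP_c$ and average their labels. If $\hat p$ is an average of $n$ independent Bernoulli variables and $p=\mathbb E\hat p$, then

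$$\Pr\big(|\sqrt{\hat p}-\sqrt p|\ge z\big)\le2e^{-nz^2}.\tag{3}$$

This follows from Hoeffding's relative entropy bound [14], because the Bernoulli relative entropy satisfies $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$. We combine it with the following fact, valid for $0<\sigma\le1/2$:

$$u\ge a\ \text{ and }\ |\sqrt u-\sqrt v|<\sigma\sqrt a/3\quad\Longrightarrow\quad v>u/(1+\sigma).\tag{4}$$

Indeed, $\sqrt v>(1-\sigma/3)\sqrt u$ and $(1-\sigma/3)^2(1+\sigma)\ge1$.

For a reach level $r>0$, define

$$t_c(r)=\max\{a,\ r/n_c\}.$$

Thus $p_c\ge t_c(r)$ says exactly that $c$ is acceptable and has reach at least $r$.

Let $A(\eta)$ be the largest reach of an acceptable classifier, including $\alpha$. Call $\eta'$ a *challenger* of $\eta$ if $\rho R^*(\eta')>A(\eta)$. A challenger demands more reach than any acceptable classifier has under $\eta$. We will show that the difficulty of selection is the difficulty of ruling out challengers.

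For an integer $J\ge1$, set $\beta=1/(J+1)$ and

$$d(u,v)=J\big[1-u^{1-\beta}v^\beta-(1-u)^{1-\beta}(1-v)^\beta\big].$$

This power divergence is jointly convex, vanishes when $u=v$, and lies in $[0,J]$. Weighted AM–GM gives $(1-\beta)u+\beta v-u^{1-\beta}v^\beta\ge\beta(\sqrt u-\sqrt v)^2$. Summing over the two label values yields

$$d(u,v)\ge(\sqrt u-\sqrt v)^2/2.\tag{5}$$

Our measure of difficulty is

$$H(\Pi)=\sup_{\eta}\ \inf\Big\{\sum_xw_x:\ w\ge0,\ \ \sum_xw_x\,d(\eta_x,\eta'_x)\ge\ell\ \text{ for all challengers }\eta'\text{ of }\eta\Big\}.$$

Here $\eta$ and $\eta'$ range over $[0,1]^X$ in both label models.

**LEMMA 1 (AN EXPLICIT BOUND).** *Let $\Delta=\min\{1-a/\theta,\,1-\rho\}$ and $S=\sum_{x}\max_{i:\,x\in PP_i}1/n_i$, so that $1\le S\le m$. Then $H(\Pi)\le8S\ell/(\theta\Delta^2)$. Under (1), $H(\Pi_3)\le8mN_s$.*

*Proof.* Let $\eta'$ challenge $\eta$, and let $i$ be a good classifier attaining $R^*(\eta')$. Either $p_i(\eta)<a$ or $R_i(\eta)<\rho R_i(\eta')$. In both cases $p_i(\eta)\le(1-\Delta)p_i(\eta')$. By convexity and (5),

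$$\frac1{n_i}\sum_{x\in PP_i}d(\eta_x,\eta'_x)\ge d\big(p_i(\eta),p_i(\eta')\big)\ge\theta\Delta^2/8 .$$

So $w_x=\frac{8\ell}{\theta\Delta^2}\max_{j:\,x\in PP_j}1/n_j$ is feasible. For $\Pi_3$, the threshold exceeds $a$ and the value of $\Delta$ exceeds $1-b^{-6}\ge s$. □

## 4. ALGORITHMS

The algorithm maintains *conjectures* $h=(i,v)$, with $v\in\{\theta,\theta b,\theta b^2,\dots\}\cap(0,1]$. Conjecture $h$ asserts that the labeling lies in the convex set

$$B_h=\{\eta:p_i(\eta)\ge v\}.$$

Its *level* is $r_h=\rho bvn_i$. A conjecture can be settled by refuting it, or by finding an acceptable classifier whose reach is at least its level.

Each conjecture therefore carries two positive numbers and a list. A small value of $F_h$ is evidence against $h$. A large value of $L_h$ is evidence that its list contains a suitable classifier. The *weight* of $h$ is $F_h/L_h$, and $\Phi$ denotes the total weight.

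In each round, let $r$ be a weighted median of the levels. Then $\mathcal U=\{h:r_h\ge r\}$ and $\mathcal D=\{h:r_h\le r\}$ each have weight at least $\Phi/2$. Put $\xi=as^2/(128mJ)$, and let $\mathcal G$ be the set of multiples of $\xi$ in $(0,2/\xi]$. A *plan* chooses one of the following moves at random.

* **Test an item $x$.** Query its label $y$. For each $h\in\mathcal U$, multiply $F_h$ by a factor drawn from a distribution on $\mathcal G$ that the plan specifies for $(h,x,y)$.
* **Scout a classifier $c$** with $t=t_c(r)\le1/b$. Query the label $y$ of a uniform item of $PP_c$. For each $h\in\mathcal D$, multiply $L_h$ by $1+s(y-bt)$ and append $(c,t)$ to the list of $h$.

A plan is *valid* if

$$\mathbb E_{\eta'}\big[(F_h^{\rm new}/F_h)^{-J}\big]\le1\quad\text{for all }h\in\mathcal U\text{ and }\eta'\in B_h .$$

Its *gain* at $\eta$ is $\mathbb E_\eta[1-\Phi^{\rm new}/\Phi]$.

We describe a plan by the probabilities of its moves and, for each $(h,x,y,f)$, the probability of testing $x$ times the probability of factor $f$ given $(h,x,y)$. The validity conditions and the gain are linear in these variables and affine in the labeling. Maximizing the minimum gain over $\eta\in[0,1]^X$ is therefore a linear program. A violated constraint can be found by optimizing a linear function over the cube or over some $B_h$, so the ellipsoid method solves the program in polynomial time.

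**Algorithm 1: Classifier selection**

**Data:** the sets $PP_i$, the task $\Pi$, and $\delta,s,J$ satisfying (1).
**Result:** a classifier or $\alpha$.

Repeat the following *attempt*, with fresh samples, until it returns an answer.

1. If $\theta ms^2\ge1$, keep all conjectures. Otherwise estimate each $p_i$ from $\lceil\ln(100/\delta)/(\theta ms^2)\rceil$ labels, and keep $(i,v)$ if the interval $[\sqrt v,\sqrt{bv}]$ is within distance $s\sqrt{\theta m}$ of $\sqrt{\hat p_i}$. Let $M$ be the number kept. If $M=0$, return $\alpha$.
2. Start with $F_h=L_h=1$ and empty lists. While $\Phi>(\delta/50)^{1/J}/(8M)$, compute $r$ and execute a valid plan of largest minimum gain.
3. Call $h$ a *survivor* if $F_h^{-J}<50/\delta$. If there is none, return $\alpha$.
4. Run Algorithm 2 on the list of a survivor of highest level. If it produces a classifier, return that classifier.

**Algorithm 2: Extraction**

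**Data:** a nonempty list of pairs $(c,t)$ with $t\ge a$.
**Result:** a classifier or failure.

For each $k\ge0$ with $\sigma_k=2^ks/10\le1/2$, repeat the following until $3^{k+1}$ pairs have been examined or $\lceil4\cdot3^{k+1}/a\rceil$ have been drawn.

1. Draw a uniform entry $(c,t)$ of the list and query a uniform item of $PP_c$.
2. If the label is positive, *examine* the pair: estimate $p_c$ from $\lceil9\ln(600\cdot6^k/\delta)/(a\sigma_k^2)\rceil$ fresh labels, and return $c$ if $\hat p_c\ge(1+\sigma_k)t$.

If no classifier is returned, report failure.

**LEMMA 2 (EXTRACTION).** *Algorithm 2 uses $O(N_s)$ labels. The probability that it returns $c$ from a pair with $p_c<t$ is at most $\delta/50$. If $\sum(p_c-bt)\ge0$ over the list, it returns a classifier with probability at least $2/3$.*

*Proof.* Scale $k$ uses $O\big((3/4)^k(\ell+k)/(as^2)\big)$ labels, and these bounds sum to $O(N_s)$.

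Call an estimate at scale $k$ accurate if $|\sqrt{\hat p_c}-\sqrt{p_c}|<\sigma_k\sqrt a/3$. By (3), the probability that any estimate is inaccurate is at most

$$\sum_{k\ge0}3^{k+1}\frac{\delta}{300\cdot6^k}=\frac{\delta}{50}.$$

By (4), an accurate examination accepts only if $p_c>t$, and it always accepts if $p_c\ge(1+\sigma_k)^2t$.

Now assume $\sum p_c\ge b\sum t$. Conditional on a positive label, an entry is drawn with probability proportional to $p_c$. Under this distribution, $z=1-t/p_c$ satisfies $z<1$ and $\mathbb Ez\ge1-1/b\ge4s/5$. On the other hand,

$$\mathbb Ez\le2\sigma_0+\sum_{k\ge0}2\sigma_k\Pr(z\ge2\sigma_k).$$

If $\Pr(z\ge2\sigma_k)<3^{-k}$ for every $k$, the right side is less than $8\sigma_0=4s/5$. Hence $\Pr(z\ge2\sigma_k)\ge3^{-k}$ for some $k$, necessarily with $\sigma_k<1/2$. An entry with $z\ge2\sigma_k$ has $p_c\ge t/(1-2\sigma_k)\ge(1+\sigma_k)^2t$.

Each draw is positive with probability at least $a$. By Markov's inequality, the allowed draws at this scale contain $3^{k+1}$ positives with probability at least $3/4$. The first $3^{k+1}$ positive draws include an entry with $z\ge2\sigma_k$ except with probability at most $e^{-3}$. So a classifier is returned with probability at least $3/4-e^{-3}-\delta/50>2/3$. □

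The next lemma shows that a single plan makes progress under every labeling.

**LEMMA 3 (PROGRESS).** *Let $H=H(\Pi_3)$. In every round, some valid plan has gain at least*

$$V=\min\Big\{\frac{\ell}{8JH},\ \frac{as^2}{2}\Big\}$$

*at every $\eta\in[0,1]^X$.*

*Proof.* The valid plans form a compact convex set, and the gain is affine in each argument. By the minimax theorem, it suffices to find such a plan for each fixed $\eta$.

*Case 1: some $c$ has $p=p_c(\eta)\ge b^3t_c(r)$.* Scouting $c$ is then allowed, and it is valid because no $F_h$ changes. Put $\tau=bt_c(r)$. Direct calculation gives

$$1-\mathbb E_\eta\frac1{1+s(y-\tau)}=\frac{s\,[\,p-\tau-s\tau(1-\tau)\,]}{(1+s-s\tau)(1-s\tau)}.$$

Since $p\ge b^2\tau$, the bracket is at least $bs\tau$. The denominator is at most $b$. Thus each weight in $\mathcal D$ falls in expectation by a fraction at least $as^2$, and the gain is at least $as^2/2$.

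*Case 2: $p_c(\eta)<b^3t_c(r)$ for all $c\in[m]$.* For the task $\Pi_3$ this implies $A(\eta)<b^3r$. If $h=(i,v)\in\mathcal U$ and $\eta'\in B_h$, then $i$ is good under $\eta'$ and

$$\rho b^6R_i(\eta')\ge b^5r_h\ge b^5r.$$

So every such $\eta'$ challenges $\eta$ for $\Pi_3$.

Put $g=\ell/(2JH)$. Challengers exist and $d\le J$, so $H\ge\ell/J$ and $g\le1/2$. Lemma 1 gives $g\ge8\xi$. Normalize a feasible $w$ of total mass at most $2H$. This gives a distribution $q$ on $X$ with

$$\sum_xq_x\,d(\eta_x,\eta'_x)\ge Jg\qquad(h\in\mathcal U,\ \eta'\in B_h).$$

We test $x\sim q$ and construct the factors separately for each $h\in\mathcal U$. For $f:X\times\{0,1\}\to(0,\infty)$, define

$$\Psi(f,\eta')=1-\mathbb E_\eta f-\frac{\mathbb E_{\eta'}f^{-J}-1}{J}.$$

For all $u,v\ge0$ we have $\inf_{f>0}(uf+vf^{-J}/J)=(1+1/J)u^{1-\beta}v^\beta$. Hence, for $\eta'\in B_h$,

$$\sup_f\Psi(f,\eta')=\Big(1+\frac1J\Big)\frac1J\sum_xq_x\,d(\eta_x,\eta'_x)\ge\Big(1+\frac1J\Big)g .$$

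The function $\Psi$ is continuous, concave in $f$ and affine in $\eta'$. Both domains are convex and $B_h$ is compact. Under these conditions Sion's theorem [20] gives $\sup_f\min_{\eta'}\Psi=\min_{\eta'}\sup_f\Psi$. So one function $f$ has $\Psi(f,\eta')\ge g$ throughout $B_h$.

Let $G=\max_{\eta'\in B_h}\mathbb E_{\eta'}f^{-J}$ and $f_1=G^{1/J}f$. Then $\mathbb E_{\eta'}f_1^{-J}\le1$ on $B_h$, and

$$\mathbb E_\eta f_1\le e^{(G-1)/J}\big(1-g-(G-1)/J\big)\le e^{-g}.$$

Finally, let $f_2$ be $(1+\xi)\min\{f_1,1/\xi\}$ rounded up to a multiple of $\xi$. Its values lie in $\mathcal G$, and

$$\mathbb E_{\eta'}f_2^{-J}\le\frac{1+\xi^J}{(1+\xi)^J}\le1\quad(\eta'\in B_h),\qquad \mathbb E_\eta f_2\le e^{-g}+2\xi\le1-\frac g2 .$$

Using these factors for all $h\in\mathcal U$ gives a valid plan with gain at least $g/4=\ell/(8JH)$. □

Let $T$ be the number of rounds in Step 2. Lemma 3 gives $\mathbb E[\Phi_j\mathbf 1\{T>j\}]\le Me^{-Vj}$, where $\Phi_j$ is the total weight after $j$ rounds. By the stopping rule,

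$$\Pr(T>j)\le8M^2(50/\delta)^{1/J}e^{-Vj}.\tag{6}$$

In particular, every attempt ends almost surely. We next use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $K$ with probability at most $1/K$.

**THEOREM 1 (CORRECTNESS).** *On every labeling, Algorithm 1 makes at most two attempts in expectation and answers $\Pi$ correctly with probability at least $1-\delta/2$.*

*Proof.* For each $h$, the process

$$L_h\exp\Big(-s\sum_{(c,t)\in\text{list of }h}(p_c-bt)\Big)$$

is a nonnegative supermartingale starting at 1. With probability at least $7/8$, none of these $M$ processes reaches $8M$. The stopping rule forces every survivor to have $L_h>8M$. On this event, therefore, every survivor's list has $\sum(p_c-bt)>0$. By Lemma 2, an attempt returns an answer with probability at least $(7/8)(2/3)>1/2$.

Suppose $R^*>0$, and let $i$ be a good classifier attaining it. Let $h^*=(i,v)$, where $v\le p_i<bv$. Then $\eta\in B_{h^*}$ and $r_{h^*}\ge\rho R^*$. By (3), Step 1 discards $h^*$ with probability at most $\delta/50$. If it is kept, validity makes $F_{h^*}^{-J}$ a supermartingale, so it fails to survive with probability at most $\delta/50$.

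If $h^*$ survives, the survivor chosen in Step 4 has level at least $\rho R^*$. Every pair in its list then has $t\ge t_c(\rho R^*)$. By Lemma 2, an incorrect classifier is returned with probability at most $\delta/50$.

If $R^*=0$, every acceptable answer is correct, so only the last kind of error can occur. Each attempt thus errs with probability at most $3\delta/50$, and the total error probability is at most $6\delta/50$. □

**THEOREM 2 (SAMPLE COMPLEXITY).** *For any integer $J\ge1$, let $\Gamma=1+J\ln m/\ell$. Algorithm 1 has cost*

$$O\Big(\Gamma H(\Pi_3)+\frac{\ln(m/\delta)}{as^2}\Big).$$

*For rational parameters, its expected running time is polynomial in the input length, $J$, $1/a$ and $1/s$.*

*Proof.* For each classifier, the intervals $[\sqrt v,\sqrt{bv}]$ have disjoint interiors and length at least $s\sqrt\theta/3$. Those kept in Step 1 all meet one interval of length at most $2s\sqrt{\theta m}$; when all are kept, this interval is $[0,1]$. Hence $M\le m(6\sqrt m+2)\le8m^{3/2}$.

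Steps 1 and 4 use $O(N_s)$ labels. By (6),

$$\mathbb ET=O\Big(\frac{\ln m+\ell/J}{V}\Big)=O\Big(\Gamma H(\Pi_3)+\frac{\ln(m/\delta)}{as^2}\Big).$$

Attempts are independent and identically distributed, so the cost bound follows from Theorem 1 and Wald's identity.

Each round solves one linear program. The weights are rational, with bit lengths that grow linearly in the number of rounds. By Lemma 1, $1/V=O(mJ/(as^2))$. The exponential tail (6) now gives the time bound. □

We next show that every algorithm must pay for the same quantity. From here on, unless stated otherwise, take

$$J=\big\lceil\min\{\ell,\ \ln(1/s)\}\big\rceil.\tag{7}$$

**THEOREM 3 (LOWER BOUND).** *Suppose $\Pi$ and $\Pi_3$ are tasks. In the noisy model, and in the fixed-label model under (2),*

$$H(\Pi)=O\big(\mathrm{OPT}(\Pi_3)+N_s\big).$$

*Proof.* Let $\mathcal A$ be $\delta$-correct for $\Pi_3$, with finite cost. Run $\mathcal A$. If it returns $c\ne\alpha$, estimate $p_c$ from $n=\lceil9\ln(2/\delta)/(as^2)\rceil$ further queries.

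We run this procedure against noisy labelings in both models. In the fixed-label model, repeated queries made by $\mathcal A$ are answered from memory. Then $\mathcal A$ sees a fixed labeling whose coordinates were drawn independently with the given means.

Fix $\eta\in[0,1]^X$. Let $P$ be the law of the procedure under $\eta$, and let $w_x$ be its expected number of queries of $x$. Then $\sum_xw_x\le\mathrm{cost}(\mathcal A)+n$. It suffices to show that $2200w$ is feasible in the definition of $H(\Pi)$.

Fix a challenger $\eta'$. Put $r=\rho R^*(\eta')$ and $\eta''=(\eta'+s\eta)/b$, and let $Q$ be the law under $\eta''$. Let $E$ be the event that $c=\alpha$ or $\hat p_c<bt_c(r)$. We claim that

$$P(E)\ge1-\delta,\qquad Q(E)\le3\delta.\tag{8}$$

Since $A(\eta)<r$, every $c\in[m]$ has $p_c(\eta)<t_c(r)$. The first inequality follows from (3) and (4).

For the second, let $y$ be the labeling that $\mathcal A$ faces under $Q$. In the noisy model, $y=\eta''$. In the fixed-label model, (2) and (3) show that, except with probability $\delta$,

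$$|\sqrt{p_i(y)}-\sqrt{p_i(\eta'')}|<s\sqrt a/3\quad\text{for all }i.$$

Assume this, and let $i$ be a good classifier attaining $R^*(\eta')$. We have $p_i(\eta'')\ge p_i(\eta')/b\ge a$, so (4) gives $p_i(y)\ge p_i(\eta')/b^2$. Thus $i$ is good for $\Pi_3$ under $y$.

Except with a further probability $\delta$, the answer $c$ is correct for $\Pi_3$. It then has $R_c(y)\ge b^4r>0$ and $p_c(y)\ge b^3a$, so $c\neq\alpha$ and $p_c(y)\ge b^3t_c(r)$. By (4), $p_c(\eta'')>b^2t_c(r)$. By (3) and (4) again, $\hat p_c>bt_c(r)$ except with probability $\delta$. This proves (8).

Let $I=\sum_xw_x\,d(\eta_x,\eta''_x)$. Convexity gives $I\le\sum_xw_x\,d(\eta_x,\eta'_x)$. It remains to prove $I\ge\ell/2200$.

*Case 1: $\delta\ge s$, so $J=\lceil\ell\rceil$.* Let $\Lambda_j$ be the likelihood ratio of $Q$ to $P$ after $j$ queries, and put $Z_j=\Lambda_j^\beta$. A query of $x$ multiplies $\Lambda_j$ by a factor $\lambda$ with $\mathbb E_P\lambda^\beta=1-d(\eta_x,\eta''_x)/J$. Also $\mathbb E_P\lambda^{2\beta}\le1$, because $2\beta\le1$. The conditional expected increase of $(Z_j-1)^2$ is therefore at most $2Z_j\,d(\eta_x,\eta''_x)/J$. Stopping when $|Z_j-1|$ first reaches $0.1$ gives

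$$P\big(|Z_j-1|\ge0.1\text{ for some }j\big)\le220\,I/J .$$

Suppose $I\le J/2200$. Then, with $P$-probability at least $0.8$, the event $E$ occurs and the final likelihood ratio is at least $0.9^{J+1}\ge0.81\,\delta^{1/9}$. Hence $Q(E)\ge0.648\,\delta^{1/9}>3\delta$, contradicting (8). So $I>J/2200\ge\ell/2200$.

*Case 2: $\delta<s$, so $J=\lceil\ln(1/s)\rceil$.* By the definition of $\eta''$, every one-query likelihood ratio $\lambda$ is at least $s/b$, and therefore $\lambda^\beta\ge1/e$. Consider

$$\varphi_0(\lambda)=\lambda-1-\ln\lambda,\qquad\varphi_\beta(\lambda)=\lambda-1-(\lambda^\beta-1)/\beta .$$

Both functions and their first derivatives vanish at 1. On $[s/b,\infty)$ we have $\varphi_\beta''=(1-\beta)\lambda^{\beta-2}\ge\varphi_0''/(2e)$, so $\varphi_0\le2e\,\varphi_\beta$ there.

The $P$-expectations of $\varphi_0(\lambda)$ and $\varphi_\beta(\lambda)$ are $\mathrm{kl}(\eta_x,\eta''_x)$ and $d(\eta_x,\eta''_x)/(J\beta)$, each reduced by the same nonnegative amount $1-\mathbb E_P\lambda$. Consequently $\mathrm{kl}(\eta_x,\eta''_x)\le4e\,d(\eta_x,\eta''_x)$. The chain rule and data processing for relative entropy, as in [16], now give

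$$4eI\ge\sum_xw_x\,\mathrm{kl}(\eta_x,\eta''_x)\ge\mathrm{kl}\big(P(E),Q(E)\big)\ge0.9\ln\frac1{3\delta}-\ln2\ge\frac\ell8 .$$

Again $I\ge\ell/2200$. □

**THEOREM 4 (COMPETITIVE SAMPLE COMPLEXITY).** *Assume (1), and in the fixed-label model also (2). For every family of classifiers, Algorithm 1 with $J$ as in (7) is $\delta$-correct for $\Pi$, runs in expected polynomial time, and has cost*

$$O\big(\Gamma\,(\mathrm{OPT}(\Pi_6)+N_s)\big),\qquad\text{where}\quad\Gamma\le1+2\ln m\cdot\min\Big\{1,\frac{\ln(1/s)}{\ln(1/\delta)}\Big\}.$$

*In particular, $\Gamma=O(\log m)$ always, and $\Gamma\le3$ when $\ln(1/\delta)\ge\ln m\cdot\ln(1/s)$.*

*Proof.* Apply Theorem 3 to $\Pi_3$. Its acceptable precision exceeds $a$, so (2) still holds and its value of $N_s$ is smaller. Thus $H(\Pi_3)=O(\mathrm{OPT}(\Pi_6)+N_s)$. Now apply Theorems 1 and 2, using $\ln(m/\delta)/(as^2)\le\Gamma N_s$. □

An efficient algorithm cannot avoid the logarithm in general. We use the following consequence of [9]. For some $c_0>0$, it is NP-hard to approximate a minimum hitting set within a factor $c_0\ln N$, where $N$ is the number of vertices plus the number of edges of the hypergraph.

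**THEOREM 5 (COMPUTATIONAL OPTIMALITY).** *There is a constant $c_1>0$ such that, unless NP = RP, no $\delta$-correct algorithm for fixed labels both runs in expected time polynomial in the input length, $1/a$ and $1/s$, and has cost at most $c_1\ln m\,(\mathrm{OPT}(\Pi_6)+N_s)$ on all inputs satisfying (1) and (2).*

*Proof.* Take a hypergraph with $N$ large and minimum hitting set size $k\ge1$. Make $N^7$ disjoint copies. Replace each vertex by a block of $N^7$ items, and add one spare block of the same size. For each edge, create a classifier that predicts positive on the blocks of that edge. For each vertex, create one that predicts positive on its block and the spare block. Then $m=N^8$. Set

$$\theta=1,\qquad a=\tfrac18,\qquad\rho=\tfrac1{4N},\qquad\delta=\tfrac1{10N},\qquad s=N^{-3}.$$

For large $N$, conditions (1) and (2) hold and $N_s\le N^7$.

We first show that $\mathrm{OPT}(\Pi_6)=O(N^7k)$. Inspect in turn the spare block and the blocks of a minimum hitting set in every copy. Sample each block until a negative label appears or $u=\lceil10\log_2N\rceil$ positives have appeared. In the latter case the block *passes*, and we return a vertex classifier containing it. If no block passes, return $\alpha$.

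The probability that any block of mean below $1/2$ passes is at most $(N^7k+1)2^{-u}\le\delta/2$. Any other passing block gives precision at least $1/4$ and reach at least $N^7/2$. This is a correct answer, since every reach is at most $N^8$. If a nontrivial classifier is good for $\Pi_6$, it contains a block on our inspection list with negative fraction at most $6sN$. That block fails with probability at most $6sNu\le\delta/2$. So the procedure is $\delta$-correct.

A block with passing probability at most $1/N$ has mean at most $2^{-1/11}$ and takes $O(1)$ expected queries. At most $N$ other blocks are inspected in expectation, and each takes at most $u$ queries. The cost is therefore $O(N^7k)$.

Now run the supposed efficient algorithm with all labels negative. Only $\alpha$ is correct. If instead the labels are positive exactly on one edge classifier's set, then $\alpha$ is incorrect. The two runs agree until that set is queried. So the all-negative run misses that set with probability at most $2\delta$.

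Choose one copy uniformly at random, and collect its vertices whose blocks were queried. They form a hitting set with probability at least $1-2\delta N=4/5$. Their expected number is $O(c_1k\ln N)$. By Markov's inequality, with probability at least $3/5$ we obtain a hitting set of size $O(c_1k\ln N)$. For small enough $c_1$, this implies NP = RP. □

## 5. COMPARISONS

The comparisons in this section are analytical; we report no experiments.

### 5.1 Earlier Bounds

Take $J=1$ and $s=\Delta/24$. Then (1) holds, and passing to $\Pi_3$ reduces $\theta$ and $\Delta$ by at most a factor 2. Theorem 2 and Lemma 1 give cost

$$O\Big(\Big(\frac S\theta+\frac1a\Big)\frac{\ln(m/\delta)}{\Delta^2}\Big).$$

In [3], $n_\gamma$ and $n_\epsilon$ are at least of order $\ln(m/\delta)/\gamma^2$ and $\ln(m/\delta)/(\epsilon a)^2$. Treating $a\ge\theta/2$ and $a<\theta/2$ separately shows that $1/(a\Delta^2)\le4\max\{\gamma^{-2},(\epsilon a)^{-2}\}$. Our cost is thus $O(S\max(n_\gamma,n_\epsilon))$, with no condition on the set sizes. This replaces $m$ by $S\le m$ and removes the ratio of set sizes in the shared-label bound of [3]. For thresholds of one score, $S\le1+\ln(n_{\max}/n_{\min})$.

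Theorem 4 can be much stronger than this explicit bound. Let one classifier predict positive on a core of $9n$ items, with $n$ large. Let each other classifier add its own $n$ items to the core. Take $PT=0.9$, $\gamma=0.02$, $\epsilon=0.2$ and $s=10^{-4}$. For $\Pi_6$, the core classifier is correct whenever its precision is at least $0.882$, and $\alpha$ is correct whenever that precision is at most $0.887$. Hence $\mathrm{OPT}(\Pi_6)=O(\ell)$, and Algorithm 1 has cost $O(\log(m/\delta))$.

On this family, $S$ and the bounds of [3] are $\Omega(m)$. So is the precision-design term in the bound of [5], at $\eta\equiv0.9$. Indeed, every sampling distribution $q$ gives some private part mass at most $1/(m-1)$. For that classifier, $\sum_{x\in PP_i}1/(n_i^2q_x)\ge(m-1)/100$.

A gap-dependent method may still be faster on a favorable labeling. By Theorem 1, we can alternate queries between Algorithm 1 and any $\delta/2$-correct method and return the first answer. This is $\delta$-correct and attains both bounds within a factor 2. The same device combines our two choices of $J$.

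### 5.2 The Allowances in the Benchmark

**Tightening is needed at only a few tolerance settings.** Keep the assumptions of Theorem 4, and let $\Pi_0,\dots,\Pi_K$ be all the tightenings that satisfy (1). The numbers $T_k=\mathrm{OPT}(\Pi_k)+N_s$ are nondecreasing. By Theorem 2 and Lemma 1, they lie between $N_s$ and $O(m\log m)N_s$. So $T_{k+6}>2T_k$ for only $O(\log m)$ indices $k\le K-6$. However fine the grid, for all but $O(\log m)$ of its tasks Algorithm 1 solves $\Pi_k$ at cost $O(\Gamma(\mathrm{OPT}(\Pi_k)+N_s))$, with identical tolerances on both sides.

**The additive term is often absorbed.** As in the proof of (8), an algorithm for $\Pi_6$ distinguishes $\eta\equiv a$ from $\eta\equiv\theta$ with error at most $2\delta$, according to whether it returns $\alpha$. Since $\mathrm{kl}(a,\theta)\le\gamma^2/(\theta(1-\theta))$, we have $\mathrm{OPT}(\Pi_6)=\Omega(\theta(1-\theta)\ell/\gamma^2)$. Suppose $a$ and $1-\theta$ are bounded away from zero and $\epsilon=\Omega(\gamma)$. Then we may take $s=\Theta(\gamma)$, and $N_s$ is at most a constant multiple of $\mathrm{OPT}(\Pi_6)$.

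**Small sets can be labeled outright.** If some sets violate (2), first label all their items. Then restrict $H$, the sets $B_h$ and the linear program to the resulting face of the cube, and discard conjectures with empty $B_h$. The proofs of Theorems 1–4 still apply, because the face is convex and the small sets have no fluctuation in (8). Theorem 4 then holds without (2), with the number of these items added to the cost.

## 6. RELATED WORK

Active learning under a precision constraint was studied for record matching by Arasu et al. [1] and Bellare et al. [2]. The selection problem and its two slacks are due to Bennett et al. [3]. Jain and Jamieson [15] give gap-dependent bounds for identifying the exact optimum under a false discovery constraint. Camilleri et al. [5] use experimental design for approximate selection in constrained linear bandits. They establish near-optimality when the constraint is vacuous, and for worst-case arm sets. Theorem 4 instead compares with the optimum for each given family. Kuboyama [17] studies label certificates for a different, unconstrained model-selection criterion.

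The closest guarantee in form is that of Price and Zhou [19] for unconstrained agnostic classification. They obtain logarithmic overhead over an optimum whose noise and accuracy parameters differ by constant factors, provided the target excess error is at least a constant multiple of the noise rate. We follow their competitive viewpoint, and Theorem 5 adapts their device of extracting a cover from an all-negative run. Our guarantee handles a precision constraint and relative reach, changes the tolerances by only $1+O(s)$, and compares at the same confidence.

The quantity $H$ descends from Chernoff's design criterion [7]. Degenne and Koolen [8] give asymptotically optimal methods, as $\delta\to0$, for problems with several correct answers. Optimizing queries and weight updates together is the exploration-by-optimization method [10, 18]. Chen and Rakhlin [6] extend it to weights on sets of models, with nearly matching PAC bounds for metric-based losses. Here a true conjecture does not determine which answers are correct, which is why we add scouting and extraction.

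Several other ingredients are known. Saddle-point tests between convex sets appear in [11]. Querying a weighted median comes from noisy binary search [4]. The scales in Algorithm 2 follow Levin's work investment strategy; see [12]. The quantity $S$ is the Shtarkov sum, and the corresponding shared sampling distribution appears, for example, in [13].

## 7. CONCLUSION

One design quantity bounds the label complexity of precision-constrained selection from above and below, for every family of candidates. An efficient algorithm attains it within a factor $O(\log m)$, and within a constant at high confidence, subject to the allowances discussed in Section 5.2. The worst-case factor is optimal for polynomial-time algorithms unless NP = RP. We leave open whether the additive measurement cost can be removed when the reach slack is much smaller than the precision slack.
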